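# The Halting Problem for the Yarowsky-EM Algorithm

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A bootstrapping algorithm trains a classifier on a few labeled examples, lets the classifier label the rest, and repeats. Abney [1] analyzed several variants of Yarowsky's bootstrapping algorithm [12] by finding objective functions for them. One variant, Y-1/DL-EM, is shown there to improve likelihood itself. It alternates a step of Expectation-Maximization (EM) with a relabeling of the data, and it stops when no label changes. This paper asks whether that ever happens.

For related algorithms, stopping follows from finiteness. If the classifier is a function of the labeling, a strictly decreasing objective prevents any labeling from recurring. Arguments of this kind apply to classification EM with an exact maximization step [5]. Haffari and Sarkar [6], who corrected and extended Abney's treatment of the precision-based variants, use a similar argument to bound the running time of a majority-vote variant. Whitney and Sarkar [11] give a further variant, based on graph propagation. As far as we know, termination of Y-1/DL-EM has not been examined.

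Finiteness is of no help here, because DL-EM revises the previous classifier instead of building a new one. Nor is it enough that the parameters converge. EM can drive features toward categorical rules, and an example whose features are evenly divided is then tied in the limit. Its label depends on a comparison between vanishing quantities.

We show that the answer depends on the number of labels.

- With two labels, the labeling is eventually constant on every data set, so the algorithm always stops (theorem 1). This holds for both versions of the base learner, DL-EM-Λ and DL-EM-X.
- With three or more labels, Y-1/DL-EM-Λ can run forever, and it is undecidable whether it stops. If training continues indefinitely the classifier converges, but no algorithm can approximate its limit (theorem 2 and corollary 1).

The second result uses uniform initial parameters and a fixed finite list of feature sets. Only the numbers of labeled and unlabeled examples with each feature set vary. Both results hold for any fixed number of EM steps per iteration.

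Undecidability is familiar for piecewise-linear maps [7]. Among learning dynamics, the closest result we know is that of Andrade, Frongillo and Piliouras [4], who show that continuous-time replicator dynamics on general matrix games is Turing complete. Our simulation takes place inside a discrete algorithm that improves a likelihood monotonically and whose parameters always converge.

## 2 The Algorithm Y-1/DL-EM

### 2.1 Definitions

There is a finite set $X$ of examples, and there are $L$ labels. Each example $x$ has a set $F_x$ of exactly $m$ features, and different examples may have the same set. We write $X_f$ for the set of examples with feature $f$. Each feature carries a distribution $\theta_f$ over labels. The *score* of label $j$ on $x$ is

$$S_{xj}(\theta)=\sum_{f\in F_x}\theta_{fj},$$

and the prediction distribution is $\pi_x(j)=S_{xj}/m$.

A labeling $Y$ is a partial function from examples to labels. For a labeled example put $\phi_{xj}=[\![Y(x)=j]\!]$, where the brackets denote a truth value. For an unlabeled example put $\phi_{xj}=0$ in DL-EM-Λ and $\phi_{xj}=1/L$ in DL-EM-X. Terms with $\phi_{xj}=0$ are omitted from the following sums:

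$$H(\theta,Y)=-\sum_{x,j}\phi_{xj}\log\pi_x(j),\qquad w_{fj}(\theta,Y)=\sum_{x\in X_f}\frac{\phi_{xj}}{S_{xj}(\theta)}.$$

The function $H$ is Abney's negative log likelihood, restricted to the examples used in training. His EM step is

$$\theta'_{fj}=\frac{\theta_{fj}w_{fj}}{N_f},\qquad N_f=\sum_k\theta_{fk}w_{fk}. \tag{1}$$

We adopt two conventions left implicit in [1]: the parameters start uniform, and $\theta_f$ is left unchanged if $N_f=0$. Arithmetic is exact.

> (1) Given: $X$, a seed labeling $Y^0$, and $d\ge1$. Set $\theta^0_{fj}=1/L$.
>
> (2) For $t=0,1,\dots$
>
> (2.1) Compute $\theta^{t+1}$ from $(\theta^t,Y^t)$ by equation (1).
>
> (2.2) If $d$ does not divide $t+1$, set $Y^{t+1}=Y^t$ and go on to the next $t$.
>
> (2.3) Give each example that is already labeled, or has a score above $m/L$, its highest-scoring label under $\theta^{t+1}$. Call the result $Y^{t+1}$.
>
> (2.4) If $Y^{t+1}=Y^t$, stop.

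Table 1: Y-1/DL-EM with $d$ EM steps per iteration

The algorithm is given in table 1; Abney's is the case $d=1$. Ties are broken by a fixed order on labels. One may either relabel the seeds or hold their labels fixed, and everything below applies to both choices. By the *run* we mean the infinite sequence $(\theta^t,Y^t)$ obtained by ignoring step (2.4). We write $H_t$, $w^t$, $N^t$ and $\phi^t$ for the values along the run.

### 2.2 Convergence of the Parameters

We need two preparatory facts, both proved by standard methods. Let $D$ denote Kullback-Leibler divergence.

**Lemma 1** *The run is well defined. There are constants $c,C>0$ such that, for all large $t$:*

*(a) $H_t-H_{t+1}\ge\sum_f N^t_f\,D(\theta^{t+1}_f\|\theta^t_f)$;*

*(b) $S_{xj}(\theta^t)\ge c$ whenever $\phi^t_{xj}>0$, and all $w^t_{fj}$ and $N^t_f$ are at most $C$;*

*(c) if $N^t_f>0$, then $w^t_{fj}\ge c$ for every $j$ with $\theta^t_{fj}>0$, and hence $N^t_f\ge c$.*

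**Proof.** All scores are positive initially. If $\phi_{xj}$ and $S_{xj}$ are positive, some $f\in F_x$ has $\theta_{fj}w_{fj}>0$, so $S_{xj}$ remains positive after an EM step. A newly assigned label has score at least $m/L$. Thus no division by zero occurs.

The set of labeled examples only grows, and the support of each $\theta_f$ only shrinks. Consider times after these sets have become constant. Relabeling then cannot increase $H$. For the EM step, Jensen's inequality gives

$$\log\frac{S_{xj}(\theta')}{S_{xj}(\theta)}\ge\sum_{f\in F_x}\frac{\theta_{fj}}{S_{xj}(\theta)}\log\frac{\theta'_{fj}}{\theta_{fj}}.$$

Multiplying by $\phi_{xj}$ and summing yields (a).

It follows that $H_t$ is bounded. Its terms are nonnegative and their weights are at least $1/L$, which gives (b).

Finally, a nonzero $w_{fj}$ is at least $1/(Lm)$. If $N_f>0$, $\theta_{fj}>0$ and $w_{fj}=0$, the support of $\theta_f$ would shrink. This gives (c). □

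**Lemma 2** *The sequence $\theta^t$ converges.*

We follow the method of Absil, Mahony and Andrews [2], in the square-root coordinates familiar from population genetics [3]. It rests on the Łojasiewicz inequality [8]: if $G$ is real analytic near $z^*$, there are $\beta\in(0,1)$ and $C'>0$ such that $|G(z)-G(z^*)|^\beta\le C'\|\nabla G(z)\|$ near $z^*$.

**Proof.** Put $z^t_{fj}=\sqrt{\theta^t_{fj}}$, $\delta_t=\|z^{t+1}-z^t\|$ and $\eta_t=H_t-\lim_sH_s$. Since $D(p\|q)\ge\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$, lemma 1 gives

$$\eta_t-\eta_{t+1}\ge c\,\delta_t^2 \tag{2}$$

for large $t$. If $\eta_t=0$ at such a time, the parameters never move again. So assume $\eta_t>0$.

Let $G_Y(z)$ be $H(\theta,Y)$ evaluated at $\theta_{fj}=z_{fj}^2/\sum_kz_{fk}^2$. At $(z^t,Y^t)$ we have

$$\frac{\partial G_Y}{\partial z_{fj}}=-2z^t_{fj}(w^t_{fj}-N^t_f)=-2\sqrt{N^t_f}\left(\sqrt{w^t_{fj}}+\sqrt{N^t_f}\right)(z^{t+1}_{fj}-z^t_{fj}).$$

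Both expressions vanish if $N^t_f=0$. Hence the gradient has norm at most $4C\delta_t$.

Let $z^*$ be a limit point, and consider the finitely many $Y$ for which $(z^*,Y)$ is a limit point of $(z^t,Y^t)$. By lemma 1(b), each such $G_Y$ is analytic near $z^*$, and $G_Y(z^*)=\lim_sH_s$. In a small enough ball around $z^*$, only these labelings occur at large times. So there are $r>0$ and $\beta\in(0,1)$ such that $\eta_t^\beta=O(\delta_t)$ whenever $t$ is large and $\|z^t-z^*\|<r$. At those times, concavity and (2) give

$$\eta_t^{1-\beta}-\eta_{t+1}^{1-\beta}\ge(1-\beta)\eta_t^{-\beta}(\eta_t-\eta_{t+1})\ge c'\delta_t$$

for a constant $c'>0$.

Choose a large $s$ with $\|z^s-z^*\|+\eta_s^{1-\beta}/c'<r$. Summing the last inequality shows inductively that the sequence stays in the ball after time $s$, and that $\sum_t\delta_t<\infty$. □

## 3 Two Labels

With two labels, giving an example a label strengthens the parameters that favored that label. The feedback is nonlinear, and the parameters involved may vanish at different rates. Nevertheless it rules out perpetual change.

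**Theorem 1** *Let $L=2$. For every data set, every $d\ge1$ and either version of DL-EM, the labeling $Y^t$ is eventually constant. In particular, the algorithm stops.*

The core of the proof is a lemma about sequences. Its use of a comparison between consecutive choices recalls the improvement principle for fictitious play [10].

**Lemma 3** *Let $I$ be a finite nonempty set. For each $f\in I$, let $r_f$ be an increasing bijection from an interval onto $(0,\infty)$. Let $k_f(\tau)$ be a sequence taking finitely many values in that interval, and let $\varepsilon_f(\tau)$ be a positive sequence. Suppose that*

$$\frac{\varepsilon_f(\tau+1)}{\varepsilon_f(\tau)}-r_f(k_f(\tau))\to0\quad\text{for each } f, \tag{3}$$

$$\sum_{f\in I}\big[k_f(\tau+1)-k_f(\tau)\big]\,\varepsilon_f(\tau+1)\ge0\quad\text{for all large }\tau. \tag{4}$$

*Then some $k_f$ is eventually constant.*

**Proof.** By (3), the number

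$$\gamma=\max_f\limsup_\tau\varepsilon_f(\tau)^{1/\tau}$$

is positive and finite. Put $e_f(\tau)=\varepsilon_f(\tau)/\gamma^\tau$ and $\kappa_f=r_f^{-1}(\gamma)$, and define

$$P(\tau)=\sum_f\big[k_f(\tau)-\kappa_f\big]e_f(\tau),\qquad U(\tau)=\sum_f\big|k_f(\tau)-\kappa_f\big|\,e_f(\tau).$$

Take $\tau$ large throughout. By (4),

$$P(\tau+1)-P(\tau)\ge\sum_f\big[k_f(\tau)-\kappa_f\big]\big[e_f(\tau+1)-e_f(\tau)\big].$$

Terms with $k_f(\tau)=\kappa_f$ vanish. In every other term, (3) shows that $e_f(\tau+1)/e_f(\tau)-1$ has the sign of $k_f(\tau)-\kappa_f$. It is also bounded away from zero, because $k_f$ takes finitely many values. Hence, for some $\lambda\in(0,1)$,

$$P(\tau+1)-P(\tau)\ge\lambda U(\tau)\ge\lambda|P(\tau)|. \tag{5}$$

If $P$ were positive at a large time, it would grow geometrically from then on. That is impossible, since $\limsup e_f(\tau)^{1/\tau}\le1$ for all $f$. So $P(\tau)\le0$. Now (5) gives $|P(\tau+1)|\le(1-\lambda)|P(\tau)|$ and $\lambda U(\tau)\le|P(\tau)|$. Consequently there is a constant $E$ such that

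$$e_f(\tau)\le E(1-\lambda)^\tau \tag{6}$$

whenever $k_f(\tau)\ne\kappa_f$.

When instead $k_f(\tau)=\kappa_f$, condition (3) gives $e_f(\tau)\le e_f(\tau+1)/(1-\lambda)$. In that case (6) at time $\tau+1$ implies (6) at time $\tau$. So if $k_f(\tau)\ne\kappa_f$ infinitely often, then (6) holds at all large times.

This cannot happen for an $f$ that attains the maximum defining $\gamma$. For that $f$, eventually $k_f(\tau)=\kappa_f$. □

**Proof of theorem 1.** Let $\theta^*$ be the limit of the parameters, and let $\mathcal Y$ be the set of labelings that occur infinitely often. At large times $Y^t\in\mathcal Y$, and all members of $\mathcal Y$ label the same set of examples.

If two members of $\mathcal Y$ disagree on $x$, then each label wins on $x$ infinitely often, so

$$S_{x1}(\theta^*)=S_{x2}(\theta^*)=m/2. \tag{7}$$

For $Y\in\mathcal Y$ put $w^*_{fj}(Y)=w_{fj}(\theta^*,Y)$. By lemma 1(b) this is finite, and $w^t_{fj}-w^*_{fj}(Y^t)\to0$. For $Y,Y'\in\mathcal Y$ with weights $\phi,\phi'$, equation (7) gives

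$$w^*_{fj}(Y')-w^*_{fj}(Y)=\frac2m\sum_{x\in X_f}(\phi'_{xj}-\phi_{xj}). \tag{8}$$

In particular, $W_f=w^*_{f1}(Y)+w^*_{f2}(Y)$ does not depend on $Y\in\mathcal Y$.

For large $\tau$, take $Y=Y^{d\tau}$ and $Y'=Y^{d(\tau+1)}$, and define

$$\Gamma_\tau(\theta)=\frac2m\sum_{x:\,Y(x)\ne Y'(x)}\big[S_{x,Y'(x)}(\theta)-S_{x,Y(x)}(\theta)\big].$$

Each bracket is nonpositive at $\theta^{d\tau}$ and nonnegative at $\theta^{d(\tau+1)}$. It cannot vanish at both, because ties are always broken the same way. Therefore

$$\Gamma_\tau(\theta^{d\tau})\le0\le\Gamma_\tau(\theta^{d(\tau+1)}),\quad\text{with equality in both only if }Y=Y'. \tag{9}$$

Since $\Gamma_\tau(\theta^*)=0$ by (7), equation (8) lets us write

$$\Gamma_\tau(\theta)=\sum_{f,j}\big[w^*_{fj}(Y')-w^*_{fj}(Y)\big](\theta_{fj}-\theta^*_{fj}). \tag{10}$$

Let $I$ be the set of features for which neither of the vectors $\theta^t_f$ and $w^*_f(Y^t)$ is eventually constant. At large times, features outside $I$ contribute nothing to (10) along the run. If $I$ is empty, the theorem follows from (9). Suppose it is not, and let $f\in I$.

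Both components of $\theta^t_f$ are always positive, since a point distribution never changes. By (8), $f$ occurs in a labeled example, so $N^t_f>0$ at large times. By lemma 1(c), both $w^t_{f1}$ and $w^t_{f2}$ are then at least $c$.

An EM step multiplies $\theta_{f1}/\theta_{f2}$ by $w^t_{f1}/w^t_{f2}$. If both components of $\theta^*_f$ were positive, this factor would tend to 1. Then $w^*_{f1}(Y)=w^*_{f2}(Y)=W_f/2$ for every $Y\in\mathcal Y$, contrary to $f\in I$. So there is a label $b$, depending on $f$, with $\theta^*_{fb}=0$. Define

$$\varepsilon_f(\tau)=\theta^{d\tau}_{fb},\qquad k_f(\tau)=w^*_{fb}(Y^{d\tau})\in(0,W_f),\qquad r_f(k)=\left(\frac{k}{W_f-k}\right)^d.$$

The other component of $\theta_f$ tends to 1, so (3) holds. By (10), $\Gamma_\tau(\theta^{d(\tau+1)})$ is twice the sum in (4), so (4) follows from (9).

Lemma 3 now provides an $f\in I$ for which $k_f$, and therefore $w^*_f(Y^t)$, is eventually constant. This contradicts the definition of $I$. □

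## 4 Three Labels

### 4.1 Counter Machines

A third label loosens the feedback. Suppose a feature gives probability $1-\varepsilon$ to label $c$ and $\varepsilon$ to label $a$. Then $\varepsilon$ influences an example that is nearly tied between $b$ and $c$, although neither outcome adds to the feature's count for $a$. Such an example can read one small parameter while writing to another. We use this to simulate a counter machine.

A counter machine has finitely many nonnegative integer counters and finitely many program lines. One line is the halting line. Every other line either increments a counter and jumps, or tests a counter. A test jumps to one line if the counter is zero, and otherwise decrements the counter and jumps to another line. The input is placed in the first counter, and the other counters start at zero.

There is a machine $M$ whose set of halting inputs is undecidable [9], and we fix one. We may assume that no line jumps to itself, by keeping two copies of each non-halting line and alternating between them.

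**Theorem 2** *Let $L\ge3$. There are a number $m$, a finite list of feature sets of size $m$, a held-out example $x_0$, and a computable sequence of seeded data sets $X(n)$ using only the listed feature sets, with the following property. For every $d\ge1$, in the run of Y-1/DL-EM-Λ on $X(n)$:*

*(a) if $M$ does not halt on $n$, every iteration changes some label, and $\pi_{x_0}(1)\to1$;*

*(b) if $M$ halts on $n$, the labeling is eventually constant, and $\pi_{x_0}(2)\to1$.*

We first express $M$ through linear tests. There is one *transition* for each increment, two for each test, and one, called $h$, for the halting line. Exactly one transition applies in each configuration.

Let $J$ consist of a reference index $0$, the lines and the counters. The *code* of a configuration is the following vector $v\in\mathbb R^J$. We set $v_0=1$. For a line $p$, we set $v_p=1$ if $p$ is current and $v_p=1/2$ otherwise. For a counter $k$ with value $s$, we set $v_k=2^{-s}$.

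| Transition $q$ at line $p$ | Linear form $A_q(v)=\sum_iA_{qi}v_i$ |
|---|---|
| increment, or $h$ | $4v_p-3v_0$ |
| test of $k$, zero branch | $4v_p+4v_k-7v_0$ |
| test of $k$, nonzero branch | $8v_p-4v_k-5v_0$ |

Table 2: The linear form of each transition

Table 2 assigns a linear form to each transition. Write $v^d$ for the coordinatewise power. Every entry of a code is either 1 or at most $1/2$, and taking powers preserves this distinction. Inspection of the table therefore shows that, for a code $v$,

$$A_q(v^d)\ge1\ \text{ if $q$ applies},\qquad A_q(v^d)\le-1\ \text{ otherwise}. \tag{11}$$

It also shows that, for any nonnegative vector $v$ and any $q$,

$$A_q(v)\le-v_0\quad\text{if }v_i\le v_0/2\text{ for all }i\ne0. \tag{12}$$

A transition $q\ne h$ changes the code by multiplying each $v_i$ by a fixed factor $\rho_{iq}\in\{1/2,1,2\}$. For the halting transition we define $\rho_{0h}=2$, and $\rho_{ih}=1/2$ for $i\ne0$. With $A^+$ and $A^-$ denoting positive and negative parts, put

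$$g_{iq}=1+A^-_{qi}+\sum_{q'\ne q}A^+_{q'i},\qquad B_{iq}=2\rho_{iq}\,g_{iq}-1. \tag{13}$$

Each $B_{iq}$ is a nonnegative integer.

### 4.2 The Data Set

It is convenient to let $F_x$ be a multiset of size $m$, with multiplicities counted in $S_{xj}$ and $w_{fj}$. This loses no generality.

**Lemma 4** *A data set with multisets can be replaced by one with ordinary sets, made of $m$ copies of each feature and each example, in which every copy behaves as its original does.*

**Proof.** Index the copies by the integers modulo $m$. If $f$ has multiplicity $\ell$ in $x$, give the example $(x,s)$ the distinct features $(f,s+1),\dots,(f,s+\ell)$. Copies of a seed inherit its label.

Each copy of $x$ contains $\ell$ copies of $f$, and each copy of $f$ lies in $\ell$ copies of $x$. By induction on $t$, all scores, counts, parameters and labels agree with the originals. □

Let $R$ be a sufficiently large integer, depending only on $M$. Constants in $O(\cdot)$ also depend only on $M$; they do not depend on $R$, $n$, $d$ or time. Put

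$$m=5R^2,\qquad T=2^{n+2}.$$

We introduce an output index $o\notin J$ and extend every code by $v_o=1/4$. Let $v(1)$ be the code of the initial configuration on input $n$. From now on, $(a,b,c)$ denotes an ordering of the labels $1,2,3$.

*Features.* For each $i\in J\cup\{o\}$ and each ordered pair $(a,b)$ there is a feature $[i;a,b]$, with *major label* $a$ and *minor label* $b$. There are also three *anchors* $\alpha_1,\alpha_2,\alpha_3$, where $\alpha_a$ has major label $a$.

*Ballast examples.* Each feature $f=[i;a,b]$ has two kinds.

- A major ballast example consists of $f$ and $m-1$ occurrences of $\alpha_a$. There are $TRm$ of these, all seeds with label $a$.
- A minor ballast example consists of $f$ and $m-1$ occurrences of $\alpha_b$. There are $T(m-1)$ of these if $i\in J$, and $2T(m-1)$ if $i=o$. Exactly $T(m-1)v_i(1)$ of them are seeds, with label $b$.

*Switch examples.* For each transition $q$ and each ordering $(a,b,c)$ there are $2R^2T$ copies of an unlabeled example $\langle q;b,c\rangle$. For each $i\in J$ it contains

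- $RA^+_{qi}$ occurrences of $[i;c,a]$,
- $RA^-_{qi}$ occurrences of $[i;b,a]$,
- $B_{iq}$ occurrences of $[i;a,b]$.

The first two groups do the reading, and the third does the writing. If $q=h$, the example also contains $2R$ occurrences of $[o;a,b]$.

This makes $O(R)$ occurrences. We add anchors until the numbers of occurrences with major labels $b$, $c$ and $a$ are $2R^2$, $2R^2$ and $R^2$, respectively.

This completes $X(n)$. The held-out example $x_0$ consists of $m$ occurrences of $[o;1,2]$. None of the multisets depends on $n$, so neither do the feature sets produced by lemma 4.

### 4.3 The Simulation

Call the parameters *regular* if each anchor puts all its mass on its major label, and there are numbers $\varepsilon_i\in(0,1)$ such that every $[i;a,b]$ puts mass $1-\varepsilon_i$ on $a$ and $\varepsilon_i$ on $b$. In that case write

$$u_i=\frac{\varepsilon_i}{1-\varepsilon_i},\qquad\bar\varepsilon=\max_{i\in J\cup\{o\}}\varepsilon_i.$$

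A switch $\langle q;b,c\rangle$ is *on* if it is labeled $b$, and *off* if it is labeled $c$. Let $Y_q$ be the labeling in which each ballast example has the label of its anchor, the switches for $q$ are on, and all other switches are off.

**Lemma 5** *Under regular parameters, relabeling gives each ballast example the label of its anchor. It turns the switches for $q$ on if $\Delta_q>0$ and off if $\Delta_q<0$, where*

$$\Delta_q=RA_q(\varepsilon)+\sum_{i\in J}B_{iq}\varepsilon_i+2R\,\varepsilon_o[\![q=h]\!]. \tag{14}$$

**Proof.** The anchor's label has score $m-\varepsilon_i$ on major ballast and $m-1+\varepsilon_i$ on minor ballast. On the switch $\langle q;b,c\rangle$ the scores are

$$S_b=2R^2-R\sum_{i\in J}A^-_{qi}\varepsilon_i+\sum_{i\in J}B_{iq}\varepsilon_i+2R\,\varepsilon_o[\![q=h]\!],$$

$$S_c=2R^2-R\sum_{i\in J}A^+_{qi}\varepsilon_i,\qquad S_a=R^2+O(R).$$

Any further labels have score zero. Both $S_b$ and $S_c$ exceed $S_a$ and $m/3$, and $S_b-S_c=\Delta_q$. □

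**Lemma 6** *The parameters $\theta^1$ are regular, with $u_i=(1-1/m)\,v_i(1)/R$. An EM step from regular parameters, under the seed labeling or any $Y_q$, preserves regularity. It multiplies $u_i$ by $1+O(\bar\varepsilon/R)$ times the following nominal factor:*

| Labeling | $i\in J$ | $i=o$ |
|---|---|---|
| seed labeling | $v_i(1)/R$ | $v_o(1)/R$ |
| $Y_q$ | $2\rho_{iq}/R$ | $2/R+2[\![q=h]\!]$ |

**Proof.** Initially all scores are equal. So $\theta^1_{fj}$ is proportional to the number of occurrences of $f$ in seeds labeled $j$. An anchor occurs only in seeds with its own label, and the ballast counts give the stated value of $u_i$.

In later steps, zero parameters stay zero, and the ballast keeps the others positive. The data set and the labelings in question are invariant under permutations of the three labels. Hence regularity is preserved.

For $f=[i;a,b]$, the step multiplies $u_i$ by $w_{fb}/w_{fa}$. By the formulas in the proof of lemma 5, the scores entering these counts are $m$ for major ballast, $m-1$ for minor ballast and $2R^2$ for switches, each up to a factor $1+O(\bar\varepsilon/R)$. We suppress that factor.

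Under the seed labeling, $w_{fa}=TR$ and $w_{fb}=Tv_i(1)$.

Under $Y_q$, with $i\in J$, the feature $f$ occurs in the switches for a transition $q'$ as follows:

- $RA^+_{q'i}$ times in $\langle q';c,a\rangle$, which has label $a$ if $q'\ne q$ and label $c$ otherwise;
- $RA^-_{q'i}$ times in $\langle q';a,c\rangle$, which has label $a$ if $q'=q$ and label $c$ otherwise;
- $B_{iq'}$ times in $\langle q';b,c\rangle$, which has label $b$ if $q'=q$ and label $c$ otherwise.

Adding the ballast gives $w_{fa}=TRg_{iq}$ and $w_{fb}=T(1+B_{iq})$. By (13), their ratio is $2\rho_{iq}/R$.

For $i=o$, the same count gives $w_{fa}=TR$ and $w_{fb}=2T+2RT[\![q=h]\!]$. □

**Proof of theorem 2.** Let $v(\tau)$ be the code of the $\tau$-th configuration of $M$, and let $q_\tau$ be the transition that applies there. We claim that

$$Y^{d\tau}=Y_{q_\tau} \tag{15}$$

for every $\tau\ge1$, up to and including the first with $q_\tau=h$ if there is one.

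Suppose (15) holds at all earlier iterations. The first $d$ EM steps use the seed labeling, and the following blocks of $d$ steps use $Y_{q_1},\dots,Y_{q_{\tau-1}}$. All nominal factors in these steps are at most $4/R$, so the actual factors are at most $5/R$. Hence $\bar\varepsilon\le(5/R)^t$ at each time $t$ with $1\le t\le d\tau$.

The errors in lemma 6 are therefore bounded by a geometric series, and the product of all the error factors is $1+O(1/R)$, uniformly in $\tau$. Multiplying the nominal factors, we find that at time $d\tau$

$$u_i=\mu_\tau\,v_i(\tau)^d\,\big(1+O(1/R)\big),\qquad\mu_\tau=R^{-d}(2/R)^{d(\tau-1)}, \tag{16}$$

for all $i\in J\cup\{o\}$. The same estimate holds for $\varepsilon_i$, since $u_i\le5/R$. Substituting in (14) gives

$$\frac{\Delta_q}{R\mu_\tau}=A_q\big(v(\tau)^d\big)+2\cdot4^{-d}[\![q=h]\!]+O(1/R).$$

The middle term lies between $0$ and $1/2$. By (11), $\Delta_q$ is positive for $q=q_\tau$ and negative for every other $q$. Lemma 5 now gives (15).

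*Suppose $M$ does not halt.* The first iteration labels the switches. Each later iteration changes the labeling, because no line jumps to itself and so $q_{\tau+1}\ne q_\tau$. Moreover $\pi_{x_0}(1)=1-\varepsilon_o\to1$. This proves (a).

*Suppose $M$ halts*, with $q_\tau=h$. We show by induction that the labeling remains $Y_h$. As long as it does, lemma 6 shows that each EM step multiplies

- $u_0$ by at most $5/R$;
- $u_i/u_0$ by at most $1/3$, for $i\in J\setminus\{0\}$;
- $u_o$ by at least $3/2$, and hence $u_o/u_0$ by at least $R/4$.

At time $d\tau$, equation (16) gives $u_i/u_0\le1+O(1/R)$ and $u_o/u_0\ge4^{-d}/2$. Any later relabeling comes after at least $d$ of these steps. At that point

$$u_i/u_0\le\tfrac13+O(1/R)\quad(i\in J\setminus\{0\}),\qquad u_o/u_0\ge\tfrac12(R/16)^d\ge4.$$

Since $u_0\le5/R$, it follows that $\varepsilon_i\le\varepsilon_0/2$ for $i\in J\setminus\{0\}$, and that $\varepsilon_o\ge2\varepsilon_0$. By (12), (14) and table 2,

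$$\Delta_q\le-R\varepsilon_0+O(\varepsilon_0)<0\quad(q\ne h),\qquad\Delta_h\ge-3R\varepsilon_0+4R\varepsilon_0>0.$$

So the relabeling returns $Y_h$ again. Finally, $u_o\to\infty$, and so $\pi_{x_0}(2)=\varepsilon_o\to1$. This proves (b). □

**Corollary 1** *Fix $L\ge3$, $d\ge1$, and the number $m$ of theorem 2. For Y-1/DL-EM-Λ:*

*(a) it is undecidable whether the algorithm stops on a given data set;*

*(b) no computable function of $|X|$ bounds the number of iterations on the data sets where it stops;*

*(c) no algorithm, given the data set, $x$ and $j$, computes the limit of $\pi_x(j)$ along the run to within $1/3$.*

**Proof.** By theorem 2, a decision procedure, a computable bound or an approximation algorithm would each decide whether $M$ halts on $n$. □

## 5 Conclusion

We have asked whether Abney's likelihood-maximizing variant of the Yarowsky algorithm stops. Its parameters converge for any number of labels. With two labels the labeling converges as well, whatever ties arise in the limit. With three labels, Y-1/DL-EM-Λ can carry out an arbitrary computation in its vanishing parameters while likelihood steadily improves.

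The result of that computation need not stay small. A prediction can approach certainty in one label for longer than any computable bound and then converge to certainty in another. Thus no computable stopping test can both always fire and certify that the current classifier is close to its limit.

The negative result has limits. It concerns exact arithmetic, and the number of features per example is a large constant. Its proof also uses the fact that DL-EM-Λ ignores unlabeled examples in the first iteration. We have not settled the case of DL-EM-X with three or more labels, nor found the least $m$ that permits a run without end.
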